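# LINEAR OR EXPONENTIAL: THE EXACT THRESHOLD FOR EXECUTABLE CHALLENGE BASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network audited at $P$ boundaries has $2^P$ retention routes, and a monitor can execute only a few of them. The linear-size KOLO family identifies pairwise interactions only when they lie on a known graph with at most $P$ edges. We drop the graph and determine what route values can establish from bounds on interaction strength alone. Every such sequence of bounds has an exact accuracy threshold $\omega^\star$, given by an extremal problem in one variable. Above the threshold, $O(P)$ randomized executions find a near-best route and reconstruct all $2^P$ values, and a number independent of $P$ estimates the best value. Below it, finding and reconstructing both require exponentially many executions, and we compute the exact exponent for reconstruction. For log-convex bounds, the threshold is zero precisely under the Denjoy–Carleman condition. It is zero for norm-bounded, depth-scaled residual networks with tanh, SiLU, or GELU activations, at any width and even when released blocks are retrained. The same architecture with ReLU needs exponentially many executions. Randomness is essential: deterministic monitors need nearly $P^k$ executions to resolve interactions of order $k$. As a by-product, the deterministic cut-query complexity of approximating weighted Max-Cut beyond $1/2$ is quadratic up to logarithms.

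## 1 INTRODUCTION

A checkpoint can be audited by building other complete models and scoring them under the same objective (Yeganegi et al., 2026). A challenger that wins is conclusive. When every challenger loses, the audit is worth only what it implies about the models that were never built.

The KOLO paper (Anonymous, 2027) poses this question on a lattice. A *route* $S\subseteq[P]$ lists the boundaries to be retained. A compiler turns the route into a complete model with objective value $F(S)$. KOLO executes the empty route, the singletons, and their complements. These $2P+1$ values determine the others, up to a third-order remainder, if the pairwise interactions follow a declared graph whose components are trees or odd-unicyclic. In a deep network, however, every pair of blocks generally interacts, and so does every larger group.

We therefore ask: *given only bounds on the size of the interactions, how many executions are needed to find the best route, or to determine all of them?*

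The answer is governed by one number. Let $M_k$ bound the total strength of the interactions of order $k$, and put

$$\omega^\star=\max\big\{g(1/2):\ g\text{ is flat at }0,\ \ |g^{(k)}|\le M_k\text{ on }[0,1/2]\text{ for every declared }k\big\}.\tag{1}$$

Accuracy above $\omega^\star$ costs at most linearly many executions, and accuracy below it costs exponentially many. Thus a linear budget already achieves the limiting accuracy of every subexponential budget.

**Contributions.**

- We prove this threshold law for every finite or infinite sequence of interaction bounds, for both finding and reconstructing routes. For reconstruction we also obtain the exact exponent at every accuracy below the threshold.
- We give an explicit monitor whose best *executed* route attains the threshold. Its passage therefore certifies the entire lattice directly.
- We prove lower bounds for deterministic and for limited-precision monitors, with matching constants when interactions are weak.
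- We characterize when $\omega^\star=0$, and verify this for residual networks with constants independent of depth, width, and sample size.

**Note:** Section A collects the notation, and Sections B–H contain the proofs.

## 2 From a checkpoint to an interaction profile

Let $F:2^{[P]}\to\mathbb R$ be the route function, with smaller values better, and let $F^\star=\min_SF(S)$. Write $\Delta_iF(S)=F(S\cup\{i\})-F(S\setminus\{i\})$ and $\Delta_A=\prod_{i\in A}\Delta_i$.

**Definition 1** (Interaction profile)**.** A *profile* is a sequence $M=(M_k)_{1\le k\le m}$ of positive reals, where $m\in\mathbb N\cup\{\infty\}$. A *strength vector* $\alpha$ is a positive probability vector on $[P]$. The class $\mathcal F(M,\alpha)$ consists of all $F$ with

$$|\Delta_AF(S)|\le M_{|A|}\prod_{i\in A}\alpha_i\qquad\text{for all }S\text{ and all }A\text{ with }1\le|A|\le m.\tag{2}$$

If $F(S)=f(\mathbf 1_S)$ for a smooth compiler objective $f$, then $|\Delta_AF|\le\sup|\partial_Af|$. So (2) is a mixed-derivative bound of the kind used in Theorems 3 and 13 of the KOLO paper. All $2^P$ interaction coefficients may be nonzero and of either sign.

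**Definition 2** (Monitors and tasks)**.** A *monitor* knows $M$ and $\alpha$, executes routes of its choice, and observes their exact values. It may be adaptive and randomized. At accuracy $\varepsilon$, its task is one of the following.

- *Find:* return $\widehat S$ with $F(\widehat S)\le F^\star+\varepsilon$.
- *Reconstruct:* return $\widehat F$ with $\max_S|\widehat F(S)-F(S)|\le\varepsilon$.
- *Estimate:* return a number within $\varepsilon$ of $F^\star$.

The complexities $N_{\rm find}$, $N_{\rm rec}$, and $N_{\rm est}$ are the least $N$ such that, for every $\alpha$, some monitor with at most $N$ executions succeeds with probability at least $2/3$ on each $F\in\mathcal F(M,\alpha)$.

**Definition 3** (Flat height)**.** Let $\mathcal G_r$ be the set of $g:[0,r]\to\mathbb R$ such that $g(0)=0$ and, for each integer $1\le k\le m$, the derivative $g^{(k-1)}$ exists and is $M_k$-Lipschitz. Call $g$ *flat* if $g^{(k)}(0)=0$ for all $k<m$. Set

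$$\omega(r)=\max\{g(r):g\in\mathcal G_r\text{ flat}\},\qquad\omega^\star=\omega(1/2).$$

For $0<\varepsilon<\omega^\star$, the equation $\omega(r)=\varepsilon$ has a unique solution $r_\varepsilon\in(0,1/2)$ (Section B).

## 3 How many routes determine the rest

Let $h$ denote binary entropy in bits.

**Theorem 4** (Threshold law)**.** *Fix a profile $M$ and an accuracy $\varepsilon>0$. The following hold as $P\to\infty$, with constants depending only on $M$ and $\varepsilon$.*

*(i) If $\omega^\star<\varepsilon<M_1/2$, then*

$$N_{\rm find}=\Theta(P),\qquad N_{\rm rec}=\Theta(P).$$

*Both are $O(P)$ for every $\varepsilon>\omega^\star$, and both are $O(1)$ for $\varepsilon>M_1/2$.*

*(ii) If $\varepsilon<\omega^\star$, then*

$$N_{\rm rec}=2^{(1-h(r_\varepsilon)+o(1))P},\qquad N_{\rm find}\ge2^{(1-h(r_\varepsilon))P-2}-1.$$

*(iii) $N_{\rm est}$ is $O(1)$ for $\varepsilon>\omega^\star$, is $O(P)$ for $\varepsilon>\omega^\star/2$, and is $2^{\Omega(P)}$ for $\varepsilon<\omega^\star/2$.*

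The reconstruction monitors are nonadaptive. Failure probability $\delta$ costs a factor $O(\log(1/\delta))$.

The reconstruction upper bounds do not need the product form of (2). They hold for any declared bounds $|\Delta_AF|\le M_A$ with $k!\sum_{|A|=k}M_A\le M_k$.

For example, take $m=3$, the order used in the KOLO paper. Taylor's theorem gives $\omega(r)\le M_3r^3/6$, with equality on $(0,1/2]$ when $M_1\ge M_3/8$ and $M_2\ge M_3/2$. A linear number of routes therefore reconstructs the lattice to any accuracy above $\frac18\sum_{i<j<k}M_{ijk}$, whatever the pairwise graph. No subexponential family improves the constant $1/8$ in general.

### 3.1 Below the threshold, a better route can hide

Take a flat $g\in\mathcal G_r$ with $r<1/2$, extend it by zero to the left, and choose a route $S^\star$ at random. The function

$$F(S)=-g\big(r-|S\triangle S^\star|/P\big)\tag{3}$$

satisfies (2) with uniform strengths. It vanishes outside a Hamming ball of exponentially small volume, so a monitor sees nothing until it enters that ball. The main content of Theorem 4 is that no other construction hides more.

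### 3.2 Above the threshold, random subcubes reconstruct every route

For $y\in[0,1]^P$, let $T\sim y$ be the random route that contains each $i$ independently with probability $y_i$. The multilinear extension is $\widetilde F(y)=\mathbb E_{T\sim y}F(T)$. For a tuple $a\in[P]^k$ with distinct entries, define

$$D_aF(T)=\frac{\Delta_{\{a_1,\dots,a_k\}}F(T)}{\alpha_{a_1}\cdots\alpha_{a_k}}\in[-M_k,M_k],$$

and put $D_aF=0$ if an entry repeats. On $\mathbb R^P$ we use the weighted quantities $\|u\|_1=\sum_i\alpha_i|u_i|$, $\langle u,v\rangle=\sum_i\alpha_iu_iv_i$, and $\|u\|_2^2=\langle u,u\rangle$. By multilinearity,

$$H_k(y,u):=\frac{d^k}{dt^k}\widetilde F(y+tu)\Big|_{t=0}=\mathbb E_{a\sim\alpha^{\otimes k},\,T\sim y}\big[D_aF(T)\,u_{a_1}\cdots u_{a_k}\big].\tag{4}$$

In particular, $|H_k(y,u)|\le M_k\|u\|_1^k$. Every line through the cube thus obeys the bounds of the one-variable problem.

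**Lemma 5** (Extrapolation)**.** *Let $0<r\le1/2$ and $\varepsilon'>\omega(r)$. There are a finite $d<m$ and reals $c_1,\dots,c_d$, depending only on $(M,r,\varepsilon')$, such that*

$$\Big|F(S)-\widetilde F(y)-\sum_{k=1}^dc_kH_k\Big(y,\frac{\mathbf 1_S-y}r\Big)\Big|\le\varepsilon'\tag{5}$$

*for all $F\in\mathcal F(M,\alpha)$, all routes $S$, and all $y\in[0,1]^P$ with $\|\mathbf 1_S-y\|_1\le r$.*

Put $L=M_1+\sum_k|c_k|M_k$. Let $\chi_i(S)=1$ for $i\in S$ and $\chi_i(S)=-1$ otherwise, and let $\chi_A=\prod_{i\in A}\chi_i$. Draw a uniform route $T$ and a tuple $a\sim\alpha^{\otimes d}$. Execute the at most $2^d$ routes that agree with $T$ outside $a$. Together with $F(\varnothing)$, they determine, for every $S$ at once,

$$Z(S)=F(T)-F(\varnothing)+\sum_{k=1}^dc_k\,D_{(a_1,\dots,a_k)}F(T)\,\chi_{a_1}(S)\cdots\chi_{a_k}(S)\in[-L,L].\tag{6}$$

The center of the cube is at distance $1/2$ from every vertex. Hence (5) applies there, and averaging $O(P)$ copies of (6) reconstructs the lattice.

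### 3.3 A short walk along random shells finds a near-best route

Minimizing the reconstruction guarantees only accuracy $2\omega^\star$ and leaves an offline search over the lattice. The following monitor avoids both problems.

**Shell walk** with parameters $(d,\eta,\ell)$. Start at $y=(\frac12,\dots,\frac12)$ and repeat $\ell$ times:

1. Draw $T\sim y$ and execute it. Draw $k$ uniformly from $[d]$ and $a_2,\dots,a_k$ independently from $\alpha$.
2. Measure $v_i=D_{(i,a_2,\dots,a_k)}F(T)/M_k$ for every $i\in[P]$.
3. Replace $y$ by $y\pm\eta v$, with a uniformly random sign, and clip each coordinate to $[0,1]$.

The monitor runs several independent walks and returns the best route it executed. Step 2 takes differences of single-flip shells around at most $2^{k-1}$ routes. These are Keep-One and Leave-One shells, moved from the two poles of the lattice to random positions.

**Theorem 6** (Direct passage)**.** *For every $\varepsilon>\omega^\star$ with $\varepsilon\le M_1/2$, there are parameters depending only on $(M,\varepsilon)$ such that $O(\log(1/\delta))$ shell walks execute a route of value at most $F^\star+\varepsilon$, with probability at least $1-\delta$. They use $O(P\log(1/\delta))$ executions and as many further arithmetic operations.*

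The proof rests on an alternative. If a low-order derivative toward the optimum is large, a random shell has a constant chance of pointing that way. If all of them are small, the segment from $y$ to the optimum starts almost flat, so it can descend by little more than $\omega^\star$.

### 3.4 When the threshold vanishes

**Corollary 7** (Arbitrarily accurate linear bases)**.** *Let $M$ be an infinite log-convex profile. Then $O(P)$ executions suffice to find and reconstruct routes at every fixed accuracy if and only if*

$$\sum_{k\ge1}M_k/M_{k+1}=\infty.\tag{7}$$

*Otherwise, some fixed accuracy requires $2^{\Omega(P)}$ executions.*

*For the analytic profile $M_k=B\,k!\,\rho^{-k}$ and $\varepsilon\le1/2$, we have $N_{\rm find},N_{\rm rec}\le P\varepsilon^{-C}$ and $N_{\rm est}\le\varepsilon^{-C}$, where $C=C(B,\rho)$.*

## 4 What fixed shells and rounded values can reveal

The monitors above use randomness and small differences of route values. Both are necessary. In this section strengths are uniform and $1\le k\le m$ is fixed. With $(k)_j=k!/(k-j)!$, define

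$$\beta_k=\min_{1\le j\le k}\frac{M_j}{2^j(k)_j},\qquad\bar\beta_k=\frac{M_k}{2^kk!}.$$

These two numbers coincide when interactions are *weak*, meaning that $M_{j+1}\le2M_j$ for all $j<k$.

**Theorem 8** (Deterministic monitors)**.** *The routes with $|S|<k$ or $|S|>P-k$ reconstruct $F$ to accuracy $\bar\beta_k$. For every $\varepsilon<\beta_k$, any deterministic monitor, even an adaptive one, needs $\Omega(P^k/\log^kP)$ executions to find or to reconstruct.*

At $k=2$ this family is KOLO together with the full route. For weak interactions, its error $M_2/8$ is therefore asymptotically optimal among deterministic monitors with $o(P^2/\log^2P)$ executions. A random family of linear size reaches $\omega^\star$, which may be zero.

**Corollary 9** (Max-Cut from cut queries)**.** *For every $c>1/2$, a deterministic algorithm that finds a $c$-approximate maximum cut in every nonnegatively weighted $n$-vertex graph needs $\Omega(n^2/\log^2n)$ cut queries.*

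Plevrakis et al. (2024) left this complexity between $\Omega(n)$ and $O(n^2)$.

**Proposition 10** (Limited precision)**.** *Suppose the monitor observes $F+e$, where $e$ is unknown and $|e|\le P^{-\kappa}$. If $\kappa>(k-1)/2$, polynomially many executions reconstruct $F$ to any accuracy above $\bar\beta_k$. If $\kappa<k/2$, finding or reconstructing at any accuracy below $\beta_k$ needs $\exp(P^{\Omega(1)})$ executions.*

## 5 From route evidence to a conclusion about a network

Consider the residual network

$$z_i=z_{i-1}+\alpha_iV_i\,\sigma(W_iz_{i-1}),\qquad i=1,\dots,P,\tag{8}$$

followed by a fixed linear head and scored by average cross-entropy. Route $S$ keeps the checkpoint's block $i$ when $i\in S$ and replaces it by a declared substitute otherwise. The substituted blocks may then be trained jointly by gradient descent, with step size $\eta_t/\alpha_i$ for block $i$ at iteration $t$.

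Assume that the inputs have norm at most $b$ and that $\sum_t\eta_t\le b$. Assume also that every weight matrix used by any route, before or during training, has operator norm at most $b$.

**Theorem 11** (Residual networks)**.**

*(i) If $\sigma$ is tanh, SiLU, or GELU, then $F\in\mathcal F(M,\alpha)$ for an analytic profile that depends only on $b$. Hence $\omega^\star=0$, and Corollary 7 holds uniformly in depth, width, and sample size.*

*(ii) If $\sigma$ is ReLU, finding a route at accuracy $1/20$ needs $\Omega(e^{P/16})$ executions. This already holds for even $P$, width three, $b=2$, one input, and no retraining.*

Let $J_t$ be the checkpoint's value. In case (i), run the shell walks at any accuracy $\varepsilon$, and let $\tau=[J_t-F(\widehat S)]_+$ be the largest improvement they find. With probability at least $1-\delta$, no route improves the checkpoint by more than $\tau+\varepsilon$. Adding the solver, class, and coverage defects of the KOLO paper (its Equations 23–25) gives

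$$J_t-J^\star\le\tau+\varepsilon+\varepsilon_{\rm sol}+\varepsilon_{\rm class}+\delta_{\rm cov},$$

where $J^\star$ is the optimum over the full model class. The interaction remainder and the leverage factor no longer appear.

**Scope.** The three defects are unchanged by our results. The lower bounds concern monitors that see route values, and do not cover monitors that inspect weights or representations. The constants in the upper bounds grow quickly with $b$ and as $\varepsilon$ approaches $\omega^\star$, so we claim no practical saving at small $P$. We have not determined the exact exponent of $N_{\rm find}$ below the threshold, or the behavior at $\varepsilon=\omega^\star$.

## 6 Related Work

The route model, its mixed-derivative hypothesis, and the distinction between reconstruction and passage come from the KOLO paper. Transform methods recover set functions with few significant coefficients (Stobbe and Krause, 2012; Erginbas et al., 2026). Uniform recovery of general bounded polynomials of degree $d$ takes order $P^d$ exact queries (van Doornmalen et al., 2026). Gunn (2026) predicts the effect of a given data deletion from sketched derivatives when Taylor coefficients decay quickly. Our guarantees assume neither sparsity nor bounded degree, use only route values, and hold for all routes simultaneously.

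The closest complexity results concern smooth functions on continuous domains. Vybíral (2014) obtains quasi-polynomial bounds by Taylor expansion. Hinrichs et al. (2014) give sufficient conditions on derivative growth for and against the curse of dimensionality in integration, and Krieg (2019) treats uniform recovery at finite smoothness. For ridge functions, Doerr and Mayer (2021) prove a curse on the cube, and Zaitseva et al. (2022) use analytic extrapolation on the ball. To our knowledge, no earlier work gives an exact threshold between linear and exponential cost, or the exponent below it.

Several tools are classical. Hiding a random set is a standard device for value-oracle lower bounds (Feige et al., 2011). The separation in Lemma 5 is Smolyak's argument (Traub et al., 1988), and its analytic version uses the change of variable of Barvinok (2016). Sampling monomials goes back to Bruck and Smolensky (1992). The potential in Theorem 6 is that of weak regularity (Frieze and Kannan, 1999; Trevisan et al., 2009). The constant-size estimate uses the subsampling principle of Alon et al. (2003), which we prove in the required form by conditioning, following Yoshida and Zhou (2014).

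**Conclusion.** Linear-size challenge bases need no interaction graph. Once they are randomized, they reach every accuracy above $\omega^\star$, and no subexponential family reaches any accuracy below it.

## A NOTATION

| Symbol | Meaning |
|---|---|
| $M$, $m$, $\alpha$ | Profile, its length, and the boundary strengths |
| $\omega(r)$, $\omega^\star$, $r_\varepsilon$ | Flat height, its value at $1/2$, and the solution of $\omega(r)=\varepsilon$ |
| $D_aF$, $H_k$ | Normalized difference, and directional derivative of $\widetilde F$ |
| $d$, $c_k$, $L$ | Order and coefficients in Lemma 5, and $M_1+\sum_k\lvert c_k\rvert M_k$ |
| $\chi_i$, $\chi_A$ | Retention sign, and the product of the signs in $A$ |

## B THE ONE-VARIABLE PROBLEM

The set $\mathcal G_r$ is convex and symmetric. Each derivative of order below $m$ is uniformly bounded and uniformly Lipschitz on it. By Arzelà–Ascoli and a diagonal argument, $\mathcal G_r$ is compact under uniform convergence of each such derivative. Hence the maximum in Definition 3 is attained.

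We have $0\le\omega(r)\le M_1r$. For $r<r'$,

$$\frac{r'}r\,\omega(r)\le\omega(r')\le\omega(r)+M_1(r'-r).$$

The left inequality replaces $g(t)$ by $\lambda^{-1}g(\lambda t)$ with $\lambda=r/r'$, which multiplies the $k$th bound by $\lambda^{k-1}\le1$. The right inequality restricts $g$ to $[0,r]$. Thus $\omega$ is continuous, and strictly increasing wherever it is positive. This gives existence and uniqueness of $r_\varepsilon$.

*Proof of Lemma 5.* For finite $d<m$, consider

$$\{g\in\mathcal G_r:\ g'(0)=\dots=g^{(d)}(0)=0,\ g(r)\ge\varepsilon'\}.$$

These sets are compact and nested. Their intersection is empty because $\varepsilon'>\omega(r)$, so one of them is empty. For that $d$, the compact convex set

$$\{(g'(0),\dots,g^{(d)}(0),g(r)):g\in\mathcal G_r\}$$

omits the point $(0,\dots,0,\varepsilon')$. Strict separation gives reals $\lambda_0,\dots,\lambda_d$ with

$$\lambda_0g(r)+\sum_{k=1}^d\lambda_kg^{(k)}(0)<\lambda_0\varepsilon'\qquad\text{on }\mathcal G_r.$$

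Taking $g=0$ shows that $\lambda_0>0$. With $c_k=-\lambda_k/\lambda_0$, symmetry yields

$$\Big|g(r)-\sum_kc_kg^{(k)}(0)\Big|\le\varepsilon'\qquad\text{on }\mathcal G_r.\tag{9}$$

Now let $u=(\mathbf 1_S-y)/r$, so that $\|u\|_1\le1$. The segment $y+tu$, $0\le t\le r$, lies in the cube. By (4), the function $g(t)=\widetilde F(y+tu)-\widetilde F(y)$ belongs to $\mathcal G_r$, and (9) becomes (5). □

## C RECONSTRUCTION

**Coarse accuracy.** By (2), $|F(S)-F(T)|\le M_1\sum_{i\in S\triangle T}\alpha_i$. Hence the better of $\varnothing$ and $[P]$ is within $M_1/2$ of optimal. Every route value is also within $M_1/2$ of the uniform mean of $F$, which $O(1)$ samples estimate to any fixed accuracy. This settles all three tasks for $\varepsilon>M_1/2$.

If $m=1$, then $\omega^\star=M_1/2$. For $\omega^\star<\varepsilon\le M_1/2$ we may therefore assume $m\ge2$ and $d\ge1$.

**The linear bound.** Write $\varepsilon=\varepsilon'+\gamma$ with $\varepsilon'>\omega^\star$ and $\gamma>0$. Apply Lemma 5 with $r=1/2$ and $y=(\frac12,\dots,\frac12)$. The direction in (5) is $(\chi_i(S))_i$, so (4) gives

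$$|F(S)-F(\varnothing)-\mathbb EZ(S)|\le\varepsilon'.$$

Let $\widehat F$ be $F(\varnothing)$ plus the average of $n$ independent copies of $Z$. By Hoeffding's inequality and a union bound over $S$, its error exceeds $\varepsilon$ with probability at most $2^{P+1}e^{-n\gamma^2/(2L^2)}$. Thus $O(2^dL^2\gamma^{-2}P)$ executions suffice.

**The exponential bound.** Let $\varepsilon<\omega^\star$ and $0<r<r_\varepsilon$. Write $\varepsilon=\varepsilon'+2\gamma$ with $\varepsilon'>\omega(r)$ and $\gamma>0$, and take the coefficients for this $r$.

For a route $S$, let $y^S_i=1-r$ on $S$ and $y^S_i=r$ elsewhere. Then $(\mathbf 1_S-y^S)/r=(\chi_i(S))_i$ again. Relative to the uniform law, $T\sim y^S$ has density

$$w_S(T)=2^Pr^{|S\triangle T|}(1-r)^{P-|S\triangle T|}.$$

Hence $|F(S)-F(\varnothing)-\mathbb E[w_S(T)Z(S)]|\le\varepsilon'$.

Let $w'_S$ equal $w_S$ when $|S\triangle T|\ge rP-P^{2/3}$, and zero otherwise. By Hoeffding's inequality, this truncation changes the expectation by at most $Le^{-2P^{1/3}}$, which is below $\gamma$ for large $P$. Moreover,

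$$w'_S\le\Lambda:=2^{(1-h(r))P}\big((1-r)/r\big)^{P^{2/3}}.$$

So $w'_SZ(S)$ is bounded by $\Lambda L$ and has second moment at most $\Lambda L^2$. By Bernstein's inequality, $O(\Lambda P)$ samples estimate all $2^P$ expectations to within $\gamma$. Letting $r\uparrow r_\varepsilon$ proves the upper bound in Theorem 4(ii).

**Arbitrary declared bounds.** Both arguments use only directions with entries $\pm1$. Along such a direction, the $k$th derivative is at most $k!\sum_{|A|=k}M_A\le M_k$, so (9) still applies. In the $k$th term of (6), draw $A$ with probability $p_A\propto M_A$ among the $k$-sets and use

$$c_k\,k!\,\chi_A(S)\,\Delta_AF(T)/p_A.$$

This has the required mean and is bounded by $|c_k|M_k$.

## D THE SHELL WALK

*Proof of Theorem 6.* Write $\varepsilon=\varepsilon'+2\gamma$ with $\varepsilon'>\omega^\star$ and $\gamma>0$. Take $d$ and $L$ from Lemma 5 at $r=1/2$, and set

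$$\eta=\frac{\gamma}{2^{d+1}L},\qquad\ell=\Big\lfloor\frac1{4\eta^2}\Big\rfloor+1.$$

Fix an optimal vertex $x^\star$. Call $y$ *good* if $\widetilde F(y)\le F^\star+\varepsilon'+\gamma$.

*One step.* Suppose $y$ is not good and $z=x^\star-y$ satisfies $\|z\|_2\le1/2$. Then $\|z\|_1\le1/2$ by Cauchy–Schwarz, and (5) gives

$$\Big|\sum_kc_k2^kH_k(y,z)\Big|>\gamma.$$

Hence $|H_k(y,z)|>2\eta M_k$ for some $k\le d$. Condition on the walk drawing this $k$. By (4),

$$H_k(y,z)=M_k\,\mathbb E\big[z_{a_2}\cdots z_{a_k}\langle v,z\rangle\big].$$

All entries of $z$ and $v$ lie in $[-1,1]$. Therefore $\mathbb E|\langle v,z\rangle|>2\eta$ and $|\langle v,z\rangle|\le1$, so $|\langle v,z\rangle|\ge\eta$ with probability at least $\eta$. On this event, one of the two signs gives

$$\|z\mp\eta v\|_2^2\le\|z\|_2^2-2\eta^2+\eta^2.$$

Clipping cannot increase the distance to $x^\star$. Thus the squared distance falls by at least $\eta^2$ with probability at least $\eta/(2d)$.

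*One walk.* Initially $\|x^\star-y\|_2^2=1/4$. Call a step *favorable* if a good point was reached before it, or if it lowers the squared distance by at least $\eta^2$. Given that all earlier steps were favorable, the next is favorable with probability at least $\eta/(2d)$.

Since $\ell\eta^2>1/4$, a walk with $\ell$ favorable steps must start some step at a good point. This happens with probability at least $p=(\eta/2d)^\ell$.

At the first good point, the route $T\sim y$ is drawn afresh. The variable $F(T)-F^\star$ is nonnegative and has conditional mean at most $\varepsilon-\gamma$. By Markov's inequality, it is at most $\varepsilon$ with probability at least $\gamma/\varepsilon$.

Consequently $\lceil\varepsilon\ln(1/\delta)/(p\gamma)\rceil$ walks suffice. Each step uses at most $2^dP+1$ executions. □

If $\widehat S$ is found at accuracy $2\varepsilon$, then $F(\widehat S)-\varepsilon$ is within $\varepsilon$ of $F^\star$. Hence $N_{\rm est}=O(P)$ for $\varepsilon>\omega^\star/2$.

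## E A CONSTANT-SIZE ESTIMATE

Write $\varepsilon=\varepsilon'+3\gamma$ with $\varepsilon'>\omega^\star$ and $\gamma>0$, and apply Lemma 5 at $r=1/2$.

For labeled indices $(a_j,s_j)\in[P]\times\{\pm1\}$, let $K((a_1,s_1),\dots,(a_d,s_d))$ be the mean of (6) over uniform $T$, with $s_j$ in place of $\chi_{a_j}(S)$. Then $|K|\le L$. For $u\in[-1,1]^P$, let $\mu_u$ be the law of $(a,s)$ with $a\sim\alpha$ and $\mathbb E[s\mid a]=u_a$. The function

$$Q(u)=\int K\,d\mu_u^{\otimes d}$$

is multilinear, because $D_aF$ vanishes on repeated indices. Its minimum $Q^\star$ is therefore attained at a vertex. By (5), it is within $\varepsilon'$ of $F^\star-F(\varnothing)$.

Let $q=(n+n^2)d$ for an integer $n$ chosen below, and draw $\xi_1,\dots,\xi_q$ independently from $\alpha$. For $s\in\{\pm1\}^q$, let $\widehat Q(s)$ be the average of $K((\xi_{j_1},s_{j_1}),\dots,(\xi_{j_d},s_{j_d}))$ over tuples of distinct positions. Put $\widehat Q^\star=\min_s\widehat Q(s)$. We claim that

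$$Q^\star-2L\sqrt{d/n}\le\mathbb E\widehat Q^\star\le Q^\star.\tag{10}$$

For the right inequality, label the sample according to a minimizing vertex.

For the left inequality, let $s$ be a uniformly chosen minimizer of $\widehat Q$. The pairs $X_j=(\xi_j,s_j)$ are exchangeable, so $\mathbb E\widehat Q^\star=\mathbb EK(X_{t+1},\dots,X_{t+d})$ for every $t\le q-d$. With entropy $\mathsf H$ and mutual information $\mathsf I$ in nats, put

$$e_j=\mathsf H(s_{j+1}\mid\xi_{j+1},X_{\le j}),\qquad\iota_j=\mathsf I(\xi_{j+1};X_{\le j}).$$

The $e_j$ are nonincreasing and lie in $[0,\ln2]$. Hence some $t\in\{0,d,\dots,(n-1)d\}$ has $e_t-e_{t+d}\le(\ln2)/n$. Independence of the $\xi_j$ and exchangeability give

$$(q-j)\,\iota_j\le\mathsf I(\xi_{>j};X_{\le j})=\mathsf I(\xi_{>j};s_{\le j}\mid\xi_{\le j})\le j\ln2.$$

So $\iota_j\le(\ln2)/n$ for $j\le nd$.

Define $u_a=\mathbb E[s_{t+1}\mid\xi_{t+1}=a,X_{\le t}]$. By the chain rule,

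$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X_{t+1},\dots,X_{t+d}\mid X_{\le t})\,\big\|\,\mu_u^{\otimes d}\big)=\sum_{j=t}^{t+d-1}(\iota_j+e_t-e_j)\le\frac{2d\ln2}n.$$

Pinsker's inequality gives $\mathbb E\widehat Q^\star\ge\mathbb EQ(u)-2L\sqrt{d/n}$. Since $Q(u)\ge Q^\star$, this proves (10).

Changing one $\xi_j$ moves $\widehat Q^\star$ by at most $2Ld/q$, so its variance is at most $L^2d^2/q$. Thus some $n=O(dL^2/\gamma^2)$ gives $|\widehat Q^\star-Q^\star|\le2\gamma$ with probability at least $5/6$.

Finally, sample $O(qL^2/\gamma^2)$ position tuples and uniform routes $T$, at $2^d$ executions each. By Hoeffding's inequality, these estimate all $2^q$ values of $\widehat Q$ to within $\gamma$ with probability at least $5/6$. Output the least estimate plus $F(\varnothing)$. The number of executions does not depend on $P$. □

## F LOWER BOUNDS FOR RANDOMIZED MONITORS

Strengths are uniform throughout this section. We draw the input at random and fix the monitor's coins.

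**The exponential bound.** Let $r_\varepsilon<r<1/2$, and take a flat $g\in\mathcal G_r$ with $g(r)>\varepsilon$. Extension by zero preserves every Lipschitz bound, because $g$ is flat. For $F$ in (3) and $|A|=k$, the difference $\Delta_AF$ is, up to sign, a $k$-fold difference of $g$ with step $1/P$. Hence $|\Delta_AF|\le M_kP^{-k}$, and both $F$ and $-F$ lie in the class.

Answer every execution with zero. This determines at most $N+1$ routes, counting the returned route if there is one. A fixed route is within distance $rP$ of a uniform $S^\star$ with probability at most $2^{-(1-h(r))P}$.

Suppose $N+1\le2^{(1-h(r))P-2}$. Then, with probability at least $3/4$, all these routes have value zero, and the monitor behaves identically on $F$, $-F$, and $0$. On this event:

- Finding fails on $F$, since the returned value is $0$ and $F(S^\star)<-\varepsilon$.
- Reconstruction fails on $F$ or on $-F$.

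With a random sign in the second case, the failure probability is at least $3/8>1/3$. Letting $r\downarrow r_\varepsilon$ proves the lower bounds in Theorem 4(ii).

If $2\varepsilon<\omega^\star$, choose $r<1/2$ and $g$ with $g(r)>2\varepsilon$. Estimation then fails on $0$ or on $F$, which gives the lower bound in (iii).

**The linear bound.** Let $\varepsilon<M_1/2$, and choose $\gamma\in(0,1/2)$ with $2\varepsilon\le M_1(1-2\gamma)^2$. Consider

$$F_a(S)=\frac{M_1}{2P}\sum_ia_i\chi_i(S),\qquad a=(1-\gamma)s+\xi,$$

where $s\in\{\pm1\}^P$ is uniform and $\xi\sim\mathcal N(0,\nu^2I)$. Choose $\nu=\nu(\gamma)$ so small that $E=\{\max_i|\xi_i|\le\gamma\}$ has probability at least $e^{-\gamma^2P}$. On $E$ we have $1-2\gamma\le s_ia_i\le1$, so $F_a$ lies in the class.

Suppose one output is correct for two such inputs whose sign vectors differ in $j$ places. Then

$$M_1(1-2\gamma)\,j/P\le2\varepsilon.$$

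For reconstruction, the left side is at most $\max_S|F_a(S)-F_{a'}(S)|$. For finding, each differing coordinate costs at least $M_1(1-2\gamma)/P$ on one of the two inputs.

Thus the set $\Sigma$ of sign vectors compatible with one output has diameter at most $(1-2\gamma)P$, and lies at distance at least $2\gamma P$ from $-\Sigma$. The distance to $\Sigma$ deviates from its mean by at least $\gamma P$, in a fixed direction, on all of $\Sigma$ or on all of $-\Sigma$. McDiarmid's inequality gives $|\Sigma|\le2^Pe^{-2\gamma^2P}$.

Each answer is linear in $a$. By Gram–Schmidt, we may assume that the monitor observes $N$ coordinates $Y$ of $a$ along adaptively chosen Euclidean orthonormal vectors. Given $s$ and the past, each coordinate is Gaussian with variance $\nu^2$. Hence the density of $Y$ given $s$ is at most $(2\pi\nu^2)^{-N/2}$.

On $E$, the vector $Y$ lies in the ball of radius $\sqrt P$, whose volume is at most $(2\pi eP/N)^{N/2}$. Integrating over this ball gives

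$$\Pr(\text{success}\mid E)\le e^{\gamma^2P}\Big(\frac{eP}{N\nu^2}\Big)^{N/2}e^{-2\gamma^2P}.$$

For $N=\lfloor cP\rfloor$ with a small constant $c>0$, the right side tends to zero. Together with Sections C–E, this proves Theorem 4. □

*Proof of Corollary 7.* By Theorem 4, the first claim reduces to showing that $\omega^\star=0$ exactly under (7).

We use the Denjoy–Carleman theorem (Hörmander, 1990, Theorem 1.3.8). Let $M$ be log-convex and satisfy (7). If a smooth $g$ on an interval has $|g^{(k)}|\le M_k$ for all $k\ge1$ and has zero Taylor series at one point, then $g=0$. So (7) implies $\omega^\star=0$.

If the series converges, choose $a_k>0$ with $\sum_ka_k\le1/2$ and $a_k=2M_{k-1}/M_k$ for all large $k$. Let $\phi$ be the distribution function of a sum of independent uniform variables on the intervals $[0,a_k]$. It is smooth, vanishes on $(-\infty,0]$, and has $\phi(1/2)=1$. Differentiating one convolution factor at a time gives

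$$|\phi^{(k)}|\le\prod_{j\le k}(2/a_j)\le CM_k.$$

Thus $\omega^\star\ge1/C>0$.

For the analytic profile, each $g\in\mathcal G_{1/2}$ extends holomorphically to the $\rho/2$-neighborhood of $[0,1/2]$, with $|g|\le B':=B+M_1/2$. Let $\lambda=\rho/4$, and set

$$\psi(w)=-\lambda\log(1-\vartheta w),\qquad\vartheta=1-e^{-1/(2\lambda)},\qquad R=\frac{1-e^{-1-1/(2\lambda)}}\vartheta>1.$$

Then $\psi(1)=1/2$. For $|w|\le R$, we have $\operatorname{Re}\psi\in[-\lambda,\frac12+\lambda]$ and $|\operatorname{Im}\psi|\le\pi\lambda/2$, so $\psi(w)$ lies in that neighborhood.

Truncating the series of $g\circ\psi$ at degree $d$ therefore approximates $g(1/2)$ to within $B'R^{-d}/(R-1)$. The coefficients of $\psi$ are nonnegative and sum to one, so this truncation has the form (9) with $0\le c_k\le1/k!$. Hence $d=O(\log(1/\varepsilon))$ and $L=\varepsilon^{-O(1)}$. Substitute these into Sections C and E. For finding, minimize a reconstruction of accuracy $\varepsilon/2$. □

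## G DETERMINISTIC MONITORS AND LIMITED PRECISION

We use two published facts.

- *Reweighting* (Cohen et al., 2015, Lemma 1). Let $U$ have $N$ columns, and let $\lambda>0$. There is a diagonal $R$ with entries in $[0,1]$, at most $N/\lambda$ of them different from one, such that the orthogonal projector onto the column space of $RU$ has all diagonal entries at most $\lambda$.
- *Hypercontractivity* (O'Donnell, 2014, Theorem 9.21). A polynomial $X$ of degree at most $k$ in independent uniform signs satisfies $\mathbb E|X|^p\le\big((p-1)^k\,\mathbb EX^2\big)^{p/2}$ for $p\ge2$.

*Proof of Theorem 8.* Every vertex is within weighted distance $1/2$ of one pole. By (4), the Taylor polynomial of $\widetilde F$ of degree $k-1$ at that pole has error at most $\bar\beta_k$ at the vertex. Its coefficients use only the stated routes.

For the lower bound, answer every execution with zero. List the executed routes, the returned route if there is one, and $\varnothing$ as $S_1,\dots,S_N$. Let $n_k=\binom Pk$, and let $U$ have columns $\varphi(S_l)$, where $\varphi(S)=(\chi_A(S))_{|A|=k}$. Fix a small $\gamma>0$ and set

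$$p=2\ln(4n_k),\qquad\lambda=\gamma^2/(ep^k).$$

Suppose $N\le\gamma\lambda n_k$, a quantity of order $P^k/\log^kP$. Take $R$ and its projector $\Pi$ from the reweighting lemma.

For uniform $S^\star$, the coordinate $X_A=(\Pi\varphi(S^\star))_A$ has degree $k$ and second moment $\Pi_{AA}\le\lambda$. By hypercontractivity and Markov's inequality,

$$\Pr(|X_A|>\gamma)\le e^{-p/2}=\frac1{4n_k}.$$

So $\max_A|X_A|\le\gamma$ with probability at least $3/4$. Fix such an $S^\star$, and put $b=R(I-\Pi)\varphi(S^\star)$. Then

$$U^\top b=0,\qquad\max_A|b_A|\le1+\gamma,\qquad b^\top\varphi(S^\star)\ge(1-\gamma)\operatorname{tr}R\ge(1-\gamma)^2n_k.\tag{11}$$

Define

$$F(S)=-\frac{\beta_k}{(1+\gamma)^2n_k}\,b^\top\varphi(S).$$

A difference of order $j\le k$ involves $\binom{P-j}{k-j}$ terms, so its magnitude is at most

$$\frac{\beta_k\,2^j(k)_j}{(1+\gamma)(P)_j}\le M_jP^{-j}\qquad\text{for large }P.$$

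Higher differences vanish. Thus $\pm F$ lie in the class and vanish on every listed route. For small $\gamma$,

$$F(S^\star)\le-\beta_k\frac{(1-\gamma)^2}{(1+\gamma)^2}<-\varepsilon.$$

Finding fails on $F$, and reconstruction fails on one of $\pm F$. □

*Proof of Corollary 9.* Take $P=n$ and $k=2$, and answer each query as for the complete graph with unit weights. Construct $b$ as above. By Chebyshev's inequality, we may also require $\big||S^\star|-n/2\big|\le\sqrt n$.

Give edge $A$ the weight $1-b_A/(1+\gamma)\in[0,2]$. Since $\varnothing$ is listed, $\sum_Ab_A=0$. Therefore

$$\operatorname{cut}(S)=|S|(n-|S|)+\frac{b^\top\varphi(S)}{2(1+\gamma)}.$$

This graph agrees with every answer, and the returned cut has value at most $n^2/4$. By (11), the cut $S^\star$ has value at least $(\frac12-O(\gamma)-o(1))n^2$. Choose $\gamma$ small in terms of $c$. □

*Proof of Proposition 10.* Let $F^{<k}$ be the part of the Walsh expansion of degree below $k$. It is the Taylor polynomial of $\widetilde F$ at the center, so $|F-F^{<k}|\le\bar\beta_k$. By Cauchy–Schwarz and Parseval,

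$$|e^{<k}|=O(P^{(k-1)/2-\kappa}),$$

which tends to zero when $\kappa>(k-1)/2$. Polynomially many uniform samples estimate all coefficients of $(F+e)^{<k}$ to any inverse-polynomial accuracy.

For the lower bound, take

$$F(S)=-\beta_k\Big(\frac1P\sum_i\chi_i(S)\chi_i(S^\star)\Big)^k.$$

Its differences of order $j$ are at most $\beta_k(k)_j(2/P)^j\le M_jP^{-j}$. Report zero whenever $|F(S)|\le P^{-\kappa}$. By Hoeffding's inequality, a fixed route receives a nonzero answer with probability at most $2\exp(-cP^{1-2\kappa/k})$. The first argument of Section F now applies. □

## H RESIDUAL NETWORKS

**Lemma 12** (Holomorphy gives an analytic profile)**.** *Suppose $F(S)=f(\mathbf 1_S)$, where $f$ is holomorphic and bounded by $B$ on $\bigcup_S\{x\in\mathbb C^P:\|x-\mathbf 1_S\|_1<\rho_0\}$. Then (2) holds with $M_k=B\,k!\,(2e/\rho_0)^k$.*

*Proof.* Fix $|A|=k$ and put $R_i=\rho_0/(k\alpha_i)$. Let $A'=\{i\in A:R_i>1\}$, and fix Boolean values outside $A'$. Then $f$ is holomorphic on the polydisc $|x_i|<R_i$, $i\in A'$.

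By the Schwarz lemma, each difference in a coordinate $i\in A'$ multiplies the supremum by at most $2/R_i$. Each remaining difference multiplies it by at most $2\le2/R_i$. Hence

$$|\Delta_AF|\le B(2k/\rho_0)^k\prod_{i\in A}\alpha_i.$$

Finally, $k^k\le e^kk!$. □

*Proof of Theorem 11(i).* All constants below depend only on $b$. Each of the three activations vanishes at zero and is holomorphic with bounded derivative on $|\operatorname{Im}z|<1$.

Let $\theta_i=(V_i,W_i)$ denote the substitute weights, and let $\|\theta\|$ be the largest operator norm among them. Give the checkpoint branch of block $i$ the coefficient $x_i$, and the substitute branch the coefficient $1-x_i$. Let $J(\theta,x)$ be the resulting loss minus the logarithm of the number of classes.

*Forward pass.* Fix a vertex $\mathbf 1_S$ and real weights of bounded norm. The real states are bounded, because $\|z_i\|\le(1+C\alpha_i)\|z_{i-1}\|$ and $\sum_i\alpha_i=1$.

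Perturb $\theta$ by less than $\rho_1\le1$, and perturb $x$ by $\zeta$ with $\|\zeta\|_1<\rho_1$, both over $\mathbb C$. Let $e_i$ be the Euclidean change in $z_i$. While $e_{i-1}\le1$ and the preactivations remain in the strip,

$$e_i\le(1+C\alpha_i)e_{i-1}+C\alpha_i(\rho_1+|\zeta_i|).$$

Hence $e_i\le2Ce^C\rho_1$. For a small constant $\rho_1$, this keeps every preactivation in the strip, which closes the induction. It also moves each logit by at most $1/2$.

The sum of the exponentiated logits then has positive real part and stays within a constant factor of its real value. So $J$ is holomorphic and bounded, and its gradient with respect to the logits is bounded in Euclidean norm.

*Backward pass.* The Jacobian of block $i$ has norm at most $1+C\alpha_i(1+|\zeta_i|)$. Therefore the backpropagated vector $p_i$ at state $z_i$ is bounded for every input. We have $\nabla_{\theta_i}J=\alpha_i(1-x_i)G_i$, where $G_i$ is the sample average of

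$$\Big(p_i\,\sigma(W_iz_{i-1})^\top,\ \ \operatorname{diag}\big(\sigma'(W_iz_{i-1})\big)V_i^\top p_i\,z_{i-1}^\top\Big).$$

Thus $G=(G_i)_i$ is holomorphic and bounded on the same neighborhood. By Cauchy's estimate, it is Lipschitz in $(\theta,x)$ on the neighborhood of half the radius.

*Training.* Update every substitute by

$$\theta^t(x)=\theta^{t-1}(x)-\eta_t\,G(\theta^{t-1}(x),x).$$

At a vertex, this reproduces the declared training of the released blocks, and the other substitutes do not affect the network. Those unused substitutes satisfy $\|G_i\|\le C\|\theta_i\|$, so their norms stay below $be^{Cb}$. The two preceding steps therefore apply along every vertex trajectory.

The discrete Grönwall inequality and $\sum_t\eta_t\le b$ give

$$\|\theta^t(x)-\theta^t(\mathbf 1_S)\|\le C'\|x-\mathbf 1_S\|_1$$

whenever $\|x-\mathbf 1_S\|_1$ is below a sufficiently small constant $\rho_0$. The final loss is thus holomorphic and bounded on the set in Lemma 12. □

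*Proof of Theorem 11(ii).* Take $\alpha_i=1/P$ and a state $(1,t,o)$ that starts at $(1,0,0)$.

In each of the first $P/2$ blocks, the two options read the constant coordinate and add $\pm1/P$ to $t$. The positive sign goes to the option that agrees with a hidden route $S^\star$. In each remaining block, both options add $(t-\frac14)_+/P$ to $o$. With logits $(o,0)$ and the first class as label,

$$F(S)=\ln\big(1+e^{-(t-1/4)_+/2}\big),\qquad t=\frac1P\sum_{i\le P/2}\chi_i(S)\chi_i(S^\star).$$

By Hoeffding's inequality, a fixed route has value $\ln2$ except with probability $e^{-P/16}$ over $S^\star$. Yet

$$F(S^\star)=\ln(1+e^{-1/8})<\ln2-\tfrac1{20}.$$

The first argument of Section F, with $\ln2$ as the default answer, completes the proof. □
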